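# Storage versus Decoding Complexity in Sequential Massive Random Access with Black-Box Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sequential Massive Random Access (SMRA), a source of length $n$ is stored once, and a client holding one of $M$ other sources is served by extracting some of the stored bits. Dupraz, Maugey, Roumy and Kieffer proved that every client can be served at its conditional entropy while only the largest of these entropies is stored. For general sources, their decoder is an exhaustive search. We determine how far this search can be shortened. We assume lossless coding, fixed $M$, and decoders described by fewer than $2^n$ bits that call next-symbol predictors with a common scanning order.

Let $h_j(u)\in[0,1]$ be the local conditional entropy at relative position $u$, given source $j$. With $2^{\beta n+o(n)}$ predictor calls, the optimal transmission rates are achievable together with the storage rate
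$$\sup_{j(\cdot)}\Big\{\int_0^1 h_{j(u)}(u)\,du-\beta\cdot(\text{number of changes of } j(\cdot))\Big\}.$$
For every such profile, there are sources for which no code stores less, even with an unbounded encoder and unlimited transmission. In particular, subexponential decoding can multiply the storage by $M$. With different scanning orders, the storage problem contains index coding. Under a strong cryptographic assumption, a loss proportional to $M$ holds without any black box. Finally, if the predictors have a state of $o(n)$ bits that can be saved and restored, the original SMRA rates are achievable in polynomial time.

**Index Terms.** Massive random access, source coding with side information, sequential decoding, query complexity, index coding.

## I. Introduction

A server for free-viewpoint television delivers the same frame to many clients, which have reached it from different views. Each client already holds a frame correlated with the one it requests. The server could exploit this by running a conditional arithmetic coder for every request, but the number of requests rules this out.

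Dupraz, Maugey, Roumy and Kieffer [1] formalized this situation as *Sequential Massive Random Access* (SMRA). An offline encoder sees the requested source and all of its $M$ possible predecessors. Online, the server learns which predecessor the client holds and may only select stored bits. They showed that selection costs nothing in transmission rate, and that the storage equals that needed for the least informative predecessor. This holds even for non-stationary sources with arbitrary memory. The practical codes of [1] are designed for i.i.d. sources, and the construction of codes for general sources is left open [1, Sec. IX-A].

Sources with memory are usually described by a predictor, which returns the law of the next symbol given the past and the side information. Arithmetic coding turns any predictor into an efficient and optimal code. We ask whether SMRA admits a similar general construction and, if not, how much storage a given decoding effort requires.

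### A. Overview of the main contributions

Throughout, coding is lossless and $M$ is fixed.

1. *Exact trade-off with black-box predictors.* In Section IV, the predictors share one scanning order, and the decoders are programs of fewer than $2^n$ bits making $2^{\beta n+o(n)}$ predictor calls. For each entropy profile with values in $[0,1]$ and each $\beta\ge0$, we find the optimal rates for the worst sources with that profile. For one profile, the storage rate of [1] is $1/M$, but reaching it requires the full exponent of exhaustive search. Subexponential decoders then need rate $1$, the cost of one separate stream per predecessor.

2. *Two further lower bounds.* Section V allows each predictor its own scanning order. For every index coding instance, we obtain sources whose optimal storage under subexponential decoding is the normalized broadcast rate of the instance. Section VI removes the black box. It assumes encryption that is exponentially one-way for key-dependent messages, and derives a storage loss proportional to $M$ for polynomial-size decoders.

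3. *Polynomial-time codes.* Section VII achieves the rates of [1] in polynomial time whenever the predictors have an accessible state of $o(n)$ bits. Neither stationarity nor ergodicity is needed. The condition cannot be relaxed to $\mu n$ bits for any $\mu>0$.

### B. Related problems

Without a complexity constraint, coding for several side informations goes back to Slepian and Wolf [2], Sgarro [3], and Draper and Martinian [4]. Later work on SMRA treats Gaussian sources with memory [5] and incremental codes [6]. Muchnik [7] proved an analogue for individual strings. Bauwens and Zimand [8] made compression polynomial-time in that setting, with a slow decompressor.

Our first code uses sequential random binning and a tree search, as in [9]–[11]. The new element is a schedule of hash bits that serves all predecessors at once with minimum storage. The classical lower bounds on computation [12], [13] concern sequential decoders. Ours allows any code and any order of predictor calls, and the encoder knows every candidate side information.

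Oracle barriers are known for compression [14] and for the correction of samplable errors [15]. In our examples, optimal compression for each single predecessor is easy, and the difficulty comes only from sharing the stored bits. To handle decoders tailored to the source, we borrow salting [16] and the multi-instance argument [17], [18] from cryptography.

The code of Section VII adapts two known ideas: chaining, from universal polar codes [19], and shift-and-add decoding [20].

### C. Notations

Logarithms are in base 2, $(z)^+=\max(z,0)$, and $[N]=\{1,\dots,N\}$. For a sequence $x$, the prefix of length $t$ is $x^t$. The length of a string $w$ is $|w|$. For an array $(a_{j,t})$, we write $a_j(u,t]=\sum_{u<i\le t}a_{j,i}$. The limit superior in probability is denoted by $\operatorname{p-limsup}$. Implied constants and polynomials may depend on $M$ and on the alphabets.

## II. SMRA with a decoding budget

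### A. Sources and predictors

In [1], each vertex of the navigation graph is coded separately. We therefore fix one requested source $X=(X_1,\dots,X_n)\in\mathcal X^n$ and its predecessors $Y_1,\dots,Y_M\in\mathcal Y^n$. The alphabets are finite, and the joint law is arbitrary for each $n$.

**Definition 1 (Predictors).** A *call* specifies $j\in[M]$, $y\in\mathcal Y^n$ and $v\in\mathcal X^{t-1}$ with $t\le n$. It returns the law $P_j(\cdot\mid v,y)$ of $X_t$ given $X^{t-1}=v$ and $Y_j=y$. On conditioning events of probability zero, it returns a law specified along with the sources. The *information array* of a realization is
$$\ell_{j,t}=-\log P_j(X_t\mid X^{t-1},Y_j).$$

In statements about running time, a call counts as one step and returns rational numbers of polynomial length.

### B. An example: views with hidden zones

Divide a uniform binary frame into $M$ consecutive zones of equal length, and suppose that view $j$ says nothing about zone $j$. If it shows all the other zones, the server can store the modulo-2 sum of the zones. Decoding is immediate, and the rate is $1/M$.

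Suppose instead that, outside zone $j$, the view supplies only the residuals of a prediction made from the earlier symbols. The conditional entropies are unchanged. However, the client cannot reconstruct the later zones until it knows zone $j$, so it cannot subtract them from the sum. Our converse shows that, for some prediction rules, no choice of stored bits avoids this difficulty.

### C. Coding scheme definition

**Definition 2 (Code with budget $q$).** A code consists of:

- an *offline encoder*, which maps $(X,Y_1,\dots,Y_M)$ to a binary string $W$;
- $M$ *online extractors*, of which the $j$th selects a subsequence $W_j$ of $W$ and makes no calls;
- $M$ *decoders*, of which the $j$th estimates $X$ from $(W_j,Y_j)$ using at most $q$ calls, to any predictors and with any arguments.

The encoder is an arbitrary map. The extractors and decoders are deterministic programs, jointly described by fewer than $2^n$ bits in a fixed programming language.

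The programs may be designed for the particular sources. Some bound on their length is necessary, since a decoder could otherwise contain a table of all the predictors.

**Definition 3 (Achievable rates).** The tuple $(S,R_1,\dots,R_M)$ is *$\beta$-achievable* if there are codes with budgets $q_n$ such that the probability that some decoder errs tends to zero and
$$\operatorname{p-limsup}\frac{|W|}{n}\le S,\qquad \operatorname{p-limsup}\frac{|W_j|}{n}\le R_j,\qquad \limsup\frac{\log(q_n+1)}{n}\le\beta .$$
It is *efficiently achievable* if the same error and rate conditions are met by encoders, extractors and decoders of polynomial description length and running time.

In our constructions, the extractors only consult a header of $o(n)$ bits. Sorting the stored bits by the set of clients that read them gives at most $2^M-1$ strings, of which each extractor forwards a fixed subfamily. This is the variable-length format of [1, Sec. V], with more strings.

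## III. Known schemes under a decoding budget

### A. Embedded random binning

The spectral conditional entropy [21] is $\overline H(X|Y_j)=\operatorname{p-limsup}\frac1n\ell_j(0,n]$. Without a budget, the optimal rates are [1, Th. 6]
$$R_j\ge \overline H(X|Y_j),\qquad S\ge\max_j \overline H(X|Y_j).\tag{1}$$
They are achieved by searching an exponentially large set of sequences.

Conditions (1) remain necessary under Definition 2. For each value of $Y_j$, messages of at most $r$ bits produce fewer than $2^{r+1}$ estimates. The probability of decoding correctly from such a message is therefore at most
$$\mathbb P\big(\ell_j(0,n]\le r+\varepsilon n\big)+2^{1-\varepsilon n}.$$
This applies to both $W_j$ and $W$.

### B. One predictive stream per predecessor

Arithmetic coding with predictor $j$ uses $\ell_j(0,n]+O(1)$ bits and $n$ calls. Storing all $M$ codewords gives optimal transmission with efficient decoding, at storage rate at most $\sum_j\overline H(X|Y_j)$. The two schemes can differ in storage by a factor $M$. The next section finds the optimal trade-off between storage and decoding effort.

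## IV. Optimal transmission and storage rates under a decoding budget

### A. Arbitrary sources

For a nonnegative array $a$ with $M$ rows and $T$ columns, and for $B\ge0$, define
$$\Lambda_B(a)=\max_{\substack{p\ge1\\0=t_0<\dots<t_p=T}}\Big\{\sum_{i=1}^p\max_j a_j(t_{i-1},t_i]-(p-1)B\Big\}.\tag{2}$$
Thus one may change rows while summing the array, at a price $B$ per change.

**Theorem 4.** *For arbitrary sources and every integer $B\ge0$, there is a code with error probability at most $2M/n$ such that, almost surely,*
$$|W|\le\Lambda_B(\ell)+\Delta_n,\qquad |W_j|\le \ell_j(0,n]+\Delta_n\quad(j\in[M]),$$
*where $\Delta_n=O(n\log\log n/\log n)$. The encoder and extractors run in polynomial time. The decoders run in time $2^B\operatorname{poly}(n)$.*

*Proof.* Put $c=\lceil\log|\mathcal X|\rceil$, $m=\lceil\log n\rceil$ and $T=\lceil n/m\rceil$. Cut $X$ into $T$ consecutive segments of length at most $m$.

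*Segment ranking.* Given $Y_j$ and a candidate for the first $i-1$ segments, order the possible values of segment $i$ by decreasing probability under predictor $j$. Break ties lexicographically. This takes polynomial time.

Let $a_{j,i}$ be the ceiling of the logarithm of the rank of the true segment after the true prefix. A value of probability $\pi$ has rank at most $1/\pi$. Hence $a_{j,i}$ exceeds the sum of $\ell_{j,t}$ over the segment by at most one, and
$$a_j(0,T]\le\ell_j(0,n]+T,\qquad \Lambda_B(a)\le\Lambda_B(\ell)+T.\tag{3}$$
The encoder can compute $a$ because it knows every $Y_j$. Since $0\le a_{j,i}\le cm$, the array fits in a header of $O(T\log m)$ bits, which is sent to all clients.

*Schedule.* Let $V_0=0$, and let $V_i$ be the value of $\Lambda_B$ on the first $i$ columns of $a$. This sequence is nondecreasing. For $u<i$, one may append $(u,i]$ to an optimal partition of the first $u$ columns, or use a single interval. Therefore
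$$V_i\ge (V_u-B)^++a_j(u,i]\qquad\text{for every } j.\tag{4}$$
Set $C_i=(V_i-B)^+$ for $i<T$, and $C_T=V_T$. Let $s_i=C_i-C_{i-1}\ge0$. Starting from $Q_{j,0}=0$, define
$$Q_{j,i}=(Q_{j,i-1}+a_{j,i}-s_i)^+,\qquad r_{j,i}=Q_{j,i-1}+a_{j,i}-Q_{j,i}.$$
Then $0\le r_{j,i}\le s_i$. Unrolling the recursion and using (4),
$$Q_{j,i}=\max_{0\le u\le i}\big\{a_j(u,i]-C_i+C_u\big\}\le V_i-C_i .$$
Consequently,
$$Q_{j,i}\le B,\qquad Q_{j,T}=0,\qquad \sum_i r_{j,i}=a_j(0,T],\qquad\sum_i s_i=\Lambda_B(a).\tag{5}$$

*Random code generation.* Draw independent uniform binary matrices $G_1,\dots,G_T$ with $cmT+1$ rows, and $G_0$ with $m$ rows. All have $cn$ columns. They act on binary representations of prefixes, padded with zeros.

*Encoding and extraction.* For each $i$, apply $G_i$ to the first $i$ segments and store the first $s_i+1$ bits of the result. Also store the header and $G_0X$. Extractor $j$ sends the header, $G_0X$, and the first $r_{j,i}+1$ bits of the $i$th hash for every $i$. The length bounds follow from (3) and (5).

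*Decoding.* Decoder $j$ starts with the list $\mathcal L_0$ containing the empty string. At step $i$, it extends each member of $\mathcal L_{i-1}$ by its $2^{a_{j,i}}$ highest-ranked continuations, or by all of them if there are fewer. The extensions that match the received bits of the $i$th hash form $\mathcal L_i$. The decoder aborts if a list has more than $nT2^{B+1}$ members. Otherwise, it outputs a member of $\mathcal L_T$ that matches $G_0X$.

*Probability of error.* Fix the source realization, and consider the lists without the abort rule. The true prefix always survives. Since $G_i$ is independent of $\mathcal L_{i-1}$, each false extension survives with probability $2^{-r_{j,i}-1}$. Thus
$$\mathbb E|\mathcal L_i|\le1+2^{a_{j,i}-r_{j,i}-1}\,\mathbb E|\mathcal L_{i-1}|.$$
By induction, $\mathbb E|\mathcal L_i|\le1+2^{Q_{j,i}}\le2^{Q_{j,i}+1}$.

By (5) and Markov's inequality, the decoder aborts with probability at most $1/n$. The last list contains at most one false member on average, so a false member passes the final check with probability at most $2^{-m}\le1/n$. Sum over $j$, average over the sources, and fix matrices with error probability at most $2M/n$. They have polynomial size, and the lengths do not depend on them. ∎

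### B. Sources with a given entropy profile

**Definition 5 (Entropy profile).** Let $h=(h_1,\dots,h_M)$ be measurable functions from $[0,1]$ to $[0,1]$. The sources have *profile $h$* if
$$\max_{j,t}\Big|\frac1n\ell_j(0,t]-\int_0^{t/n}h_j\Big|\longrightarrow0\quad\text{in probability}.$$
For $\beta\ge0$, put
$$\lambda_\beta(h)=\sup_{\substack{p\ge1\\0=u_0<\dots<u_p=1}}\Big\{\sum_{i=1}^p\max_j\int_{u_{i-1}}^{u_i}h_j-(p-1)\beta\Big\}.$$

**Theorem 6.** *Fix a profile $h$. For all sources with this profile and all $\beta\ge0$, the tuple $(S,R_1,\dots,R_M)$ is $\beta$-achievable if*
$$R_j\ge\int_0^1h_j\quad(j\in[M]),\qquad S\ge\lambda_\beta(h).\tag{6}$$
*Conversely, there are sources with profile $h$, with $X$ uniform on $\{0,1\}^n$, for which (6) is necessary for $\beta$-achievability at every $\beta\ge0$.*

*Remark.* For $\beta\ge1$, we have $\lambda_\beta(h)=\max_j\int h_j$, the storage rate in (1). At the other end, $\lambda_0(h)=\int\max_jh_j$, because averages over fine partitions converge in $L^1$. Requiring subexponential decoding therefore moves the maximum inside the integral.

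*Remark.* In the example of Section II-B, $h_j$ is the indicator of the $j$th of $M\ge2$ equal intervals. A partition into $p$ intervals collects at most $\min(p,M)/M$ before paying for its changes. This bound is attained for $p=1$ and $p=M$, so
$$\lambda_\beta(h)=\max\Big\{\frac1M,\;1-(M-1)\beta\Big\}.\tag{7}$$
The rate of [1] requires $\beta\ge1/M$, which is the exponent of trying every value of the hidden zone. At $\beta=0$, the server stores as many bits as the uncompressed source.

*Remark.* The storage bound does not involve the $R_j$. It therefore also holds when all clients receive the same message, as in [3].

*Proof.* **Achievability.** Choose $\eta_n\to0$ such that the maximum in Definition 5 is at most $\eta_n$ with probability tending to one. On this event, every interval sum of $\ell$ is within $2\eta_nn$ of $n$ times the corresponding integral. For $B=\lceil(\beta+2\eta_n)n\rceil$, it follows that
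$$\Lambda_B(\ell)\le n\lambda_\beta(h)+2\eta_nn.$$
Theorem 4 now gives (6).

**Converse.** We define a family of sources, analyze a guessing game in which nothing is stored, and then pass from this game to codes.

*Source construction.* Set
$$e_{j,t}=\Big\lfloor n\int_0^{t/n}h_j\Big\rfloor-\Big\lfloor n\int_0^{(t-1)/n}h_j\Big\rfloor\in\{0,1\}.\tag{8}$$
A *table* is a map $f$ from binary strings of length less than $n$ to $\{0,1\}$. Define the residual $\zeta_j(f,x)$ by
$$\zeta_j(f,x)_t=\begin{cases}x_t\oplus f(x^{t-1}),& e_{j,t}=0,\\ *,& e_{j,t}=1.\end{cases}$$
Let $F=(F_{j,K})$ be a family of tables indexed by $j\in[M]$ and $K\in\{0,1\}^{6n}$. It will be fixed in Lemma 8. Draw $X,K_1,\dots,K_M$ independently and uniformly, and put
$$Y_j=\big(K_j,\ \zeta_j(F_{j,K_j},X)\big).$$
This is a sequence of length $n$ over the alphabet $\{0,1\}^6\times\{0,1,*\}$.

For every table $f$, the map $x\mapsto(x_t\oplus f(x^{t-1}))_t$ induces a bijection on the prefixes of each length. Hence, given $Y_j=(K,z)$ and $X^{t-1}=v$, the symbol $X_t$ is uniform if $z_t=*$ and equals $z_t\oplus F_{j,K}(v)$ otherwise. We use this rule for all calls, including those on events of probability zero.

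A call thus reads at most one table entry. Moreover, $\ell_{j,t}=e_{j,t}$ almost surely, so the sources have profile $h$ for every $F$.

*A guessing game.* Draw $X$ and tables $f_1,\dots,f_M$ independently and uniformly. Player $j$ sees $Z_j=\zeta_j(f_j,X)$, adaptively reads at most $q$ entries of $f_j$, and outputs at most one guess for $X$. The players are deterministic and do not communicate. Let $\omega(q)$ be the largest probability that all of them guess correctly. A common constant guess shows that $\omega(q)\ge2^{-n}$.

**Lemma 7.** *With $B=\log(q+1)$, we have $\omega(q)\le2^{-\Lambda_B(e)}$.*

*Proof.* Say that a player *visits* $v$ if $v$ is a prefix of its guess or of a string at which it reads its table. The empty string is always visited. A player visits at most $c_t$ strings of length $t$, where $c_t=q+1$ for $t<n$ and $c_n=1$.

We first show that
$$\alpha_j(x^t):=\mathbb P(\text{player } j\text{ visits }x^t\mid X=x)$$
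depends only on $x^t$. Consider the subtree of strings that have $x^t$ as a prefix. Until it visits $x^t$, the player reads no entry in this subtree. Whether it visits $x^t$ is therefore determined by $Z_j$ and the entries outside the subtree.

Given $X=x$, those entries are independent and uniform. Together with $x^t$, they determine the first $t$ symbols of $Z_j$. Each later unerased symbol of $Z_j$ is masked by a different entry inside the subtree. These symbols are thus uniform, and independent of one another and of the outside entries. The joint law of $Z_j$ and the outside entries does not involve $x_{t+1},\dots,x_n$, which proves the claim.

Visiting a string implies visiting its prefixes, so
$$\alpha_j(x^t)\le\alpha_j(x^u)\qquad(u\le t).\tag{9}$$

Next, let $u<t$ and condition on $(f_j,Z_j,X^u)$. The visited strings are then fixed, while $X^t$ is uniform over $2^{e_j(u,t]}$ extensions of $X^u$. At most $c_t$ of these are visited, and none is visited unless $X^u$ is. Averaging over $(f_j,Z_j)$ given $X^u$ yields
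$$\mathbb E\big[\alpha_j(X^t)\mid X^u\big]\le c_t\,2^{-e_j(u,t]}\,\alpha_j(X^u).\tag{10}$$

Put $\Phi_t=\mathbb E\prod_j\alpha_j(X^t)$. Then $\Phi_0=1$. Since the players are independent given $X$, the winning probability is $\Phi_n$. For any $j$, apply (9) to all the other players and then (10) to player $j$. This gives
$$\Phi_t\le c_t\,2^{-e_j(u,t]}\,\Phi_u .$$
Multiply these inequalities along an optimal partition in (2), choosing the best $j$ on each interval. Every interval except the last contributes a factor $q+1$, and the lemma follows. ∎

**Lemma 8.** *Let $n\ge3$ and $M\le2^n$. There is a family $F$ such that, for all integers $0\le s\le n$ and $0\le q<2^n$, every code with budget $q$ satisfies*
$$\mathbb P\big(|W|\le s\text{ and no decoder errs}\big)\le2^{s+3}\,\omega(q).\tag{11}$$

*Proof.* Fix $s$, $q$ and a description of the extractors and decoders. Let $D_j(w,y)$ run extractor $j$ on $w$ and then decoder $j$ with side information $y$. It fails if it attempts more than $q$ calls or does not halt.

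Call $(x,K_1,\dots,K_M)$ *good* if some $w$ with $|w|\le s$ satisfies $D_j(w,y_j)=x$ for every $j$, where $y_j$ is the corresponding value of $Y_j$. Let $g(F)$ be the fraction of good tuples. Whatever the encoder, the left side of (11) is at most $g(F)$.

Draw $F$ uniformly, and put $N=2^{n+1}$. Then $\mathbb E[g(F)^N]$ is the probability that $N$ independent uniform tuples are all good. Examine these tuples in turn. For each one, reveal its $M$ tables $F_{j,K_j}$, run every $D_j$ on every $w$ with $|w|\le s$, and reveal in full each table that is consulted. This determines whether the tuple is good. It reveals at most $M2^{s+1}(q+1)\le M2^{2n+1}$ tables.

Condition on the history before some trial, and let $\mathcal E$ be the set of indices of revealed tables. The other tables are still independent and uniform. We may therefore generate the trial as follows. Draw $F'$ from the conditional law of $F$. Independently, draw uniform $X,K_1,\dots,K_M,f_1,\dots,f_M$. Obtain $F$ from $F'$ by placing $f_j$ at index $(j,K_j)$ whenever this index is outside $\mathcal E$. The probability that some $(j,K_j)$ lies in $\mathcal E$ is at most $|\mathcal E|2^{-6n}$.

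For fixed $w$, define the *isolated run* of $D_j$ to have side information $(K_j,\zeta_j(f_j,X))$, and to use $f_j$ at index $(j,K_j)$ and $F'$ at every other index. This run is independent of $(K_i)_{i\ne j}$. It therefore consults an index $(i,K_i)$ with $i\ne j$ with probability at most $q2^{-6n}$.

If none of these exceptional events occurs, the actual runs coincide with the isolated runs. Given $F'$ and the keys, the isolated runs are strategies in the guessing game. They all output $X$ with probability at most $\omega(q)$. A union bound over $w$ gives
$$\mathbb P(\text{good}\mid\text{history})\le2^{s+1}\omega(q)+\big(|\mathcal E|+2^{s+1}Mq\big)2^{-6n}.$$
The last term is at most $(N+1)M2^{2n+1-6n}\le2^{3-2n}\le\omega(q)$. Hence $\mathbb E[g(F)^N]\le(2^{s+2}\omega(q))^N$, and Markov's inequality yields
$$\mathbb P_F\big(g(F)>2^{s+3}\omega(q)\big)\le2^{-N}.$$
There are fewer than $2^{2^n}(n+1)2^n\le2^N$ choices of the description, $s$ and $q$. Some $F$ therefore satisfies (11) for all of them. ∎

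*End of the converse.* Fix such an $F$ for every large $n$. The conditions on $R_j$, and the condition on $S$ when $\beta\ge1$, follow from (1).

Let $\beta<1$, so that eventually $q_n<2^n$, and put $B_n=\log(q_n+1)$. By (8), every interval sum of $e$ is within one of $n$ times the corresponding integral. Rounding any fixed partition of $[0,1]$ to multiples of $1/n$ shows that
$$\liminf_n\Lambda_{B_n}(e)/n\ge\lambda_\beta(h).$$
Suppose that $S<S'<\lambda_\beta(h)$, and take $s=\lfloor nS'\rfloor\le n$. By Lemmas 7 and 8,
$$\mathbb P\big(|W|\le s\text{ and no decoder errs}\big)\le2^{s+3-\Lambda_{B_n}(e)}\longrightarrow0 .$$
Achievability would require this probability to tend to one. ∎

## V. Generalization to different scanning orders

Suppose now that each predictor scans $X$ in its own fixed order, and that Definition 1 refers to prefixes in that order. Conditions (1) do not change, but the storage under a budget becomes a network coding problem.

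An index coding instance [22] consists of sets $\mathcal N_j\subseteq[M]\setminus\{j\}$. A sender has $M$ messages of $b$ bits each. Receiver $j$ knows the messages indexed by $\mathcal N_j$ and wants message $j$. Let $L_b$ be the least number of broadcast bits that allows all receivers to decode without error. The *broadcast rate* is $\gamma=\inf_bL_b/b\le M$.

**Theorem 9.** *For every index coding instance, there are scanning orders and sources of lengths $n=Mb$ with the following properties.*

1. *$\overline H(X|Y_j)=1/M$ for every $j$.*
2. *Every $S>\gamma/M$ is efficiently achievable, with $R_j=S$.*
3. *No tuple with $S<\gamma/M$ is $0$-achievable.*

*Proof.* Divide $X$ into blocks $X_{(1)},\dots,X_{(M)}$ of $b$ bits. Predictor $j$ scans the blocks in $\mathcal N_j$, then block $j$, and then the others. Use the construction of Section IV-B with $\zeta_j$ computed in this order, erasing exactly block $j$. This gives the first property.

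**Achievability.** Choose $b_0$ with $L_{b_0}/b_0<MS$. Apply a corresponding index code to successive $b_0$-bit pieces of the blocks, and store the leftover bits uncoded. Decoder $j$ obtains the blocks in $\mathcal N_j$ from its predictor, which is deterministic there. It obtains block $j$ from the index code, and the remaining blocks from the predictor.

**Converse.** The proof of Lemma 8 does not use the scanning orders, so it suffices to bound $\omega(q)$. Inequalities (9) and (10) hold for each player in its own order. Write $\alpha_j(x_{\mathcal N_j},x_{(j)})$ for the probability of visiting the prefix that ends with block $j$. For optimal players,
$$\omega(q)\le\mathbb E\prod_j\alpha_j(X_{\mathcal N_j},X_{(j)}),\qquad \sum_{x_{(j)}}\alpha_j(x_{\mathcal N_j},x_{(j)})\le q+1 .$$
Thus $\alpha_j/(q+1)$ is dominated by a randomized rule for guessing $x_{(j)}$ from $x_{\mathcal N_j}$. Run these rules independently and fix their randomness. We obtain maps $\chi_j$ such that
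$$\omega(q)\le(q+1)^M\,2^{-n}|\mathcal A|,\qquad \mathcal A=\{x:\ x_{(j)}=\chi_j(x_{\mathcal N_j})\text{ for all } j\}.$$

We finish with the standard link between guessing games and index codes [22], [23]. A given point is missed by $\lceil n2^n/|\mathcal A|\rceil$ random translates of $\mathcal A$ with probability at most $\exp(-n)<2^{-n}$. Some family of this size therefore covers $\{0,1\}^n$.

Broadcast the name of a translate $\mathcal A\oplus\tau$ that contains $x$. Receiver $j$ then computes
$$x_{(j)}=\tau_{(j)}\oplus\chi_j(x_{\mathcal N_j}\oplus\tau_{\mathcal N_j}).$$
This is an index code, so $\gamma b\le\log(n2^n/|\mathcal A|)+1$. Hence $\omega(q)\le2n(q+1)^M2^{-\gamma b}$. With $q=2^{o(n)}$, inequality (11) excludes $S<\gamma/M$. ∎

## VI. A conditional storage bound without a black box

The sources above are defined by very large tables. This section gives sources that can be sampled in polynomial time, at the price of an unproved assumption. The predecessors are now allowed to be binary strings of polynomial length.

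**Definition 10 (Key-dependent one-wayness).** Consider randomized polynomial-time encryption with $b$-bit keys, $Mb$-bit messages and error-free polynomial-time decryption. It is *$\delta$-one-way for key-dependent messages* if, for every polynomial-size circuit family $(A_b)$ and all functions $\phi_b:\{0,1\}^b\to\{0,1\}^{Mb}$,
$$\mathbb P\big(A_b(\mathrm{Enc}_K(\phi_b(K)))=K\big)\le2^{-\delta b}$$
for all large $b$, where $K$ is uniform. The functions $\phi_b$ need not be efficiently computable.

Canetti, Chen, Reyzin and Rothblum [24] proposed assumptions of this kind, with candidates based on ElGamal and Regev encryption. They are much stronger than the usual cryptographic assumptions.

**Theorem 11.** *Assume that such a scheme exists. Then there are polynomial-time samplable sources of lengths $n=Mb$ with the following properties.*

1. *For each $j$, re-encoding achieves rate $1/M$ in polynomial time. In particular, the storage rate in (1) is at most $1/M$.*
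2. *Every sequence of codes with vanishing error, whose extractors and decoders are polynomial-size circuits, has $S\ge\delta$, whatever the encoder.*

*Proof.* Let $X=(X_{(1)},\dots,X_{(M)})$ be uniform, and put
$$Y_j=\big(X_{(<j)},\ \mathrm{Enc}_{X_{(j)}}(X_{(>j)})\big).$$
Messages are padded with zeros, and the encryptions use independent randomness. Sending $X_{(j)}$ lets client $j$ recover $X$, which proves the first property.

For the second, let $D_j$ be extractor $j$ followed by decoder $j$. Fix $w$ with $|w|\le n$, and set
$$\alpha_j(x_{(\le j)})=\max_{x_{(>j)}}\mathbb P\big(D_j(w,Y_j)=x\mid X=x\big).$$
Hard-wire $w$ and $x_{(<j)}$ into $D_j$, and keep only block $j$ of its output. Let $\phi_b$ map $x_{(j)}$ to a maximizing value of $x_{(>j)}$. Definition 10 gives
$$2^{-b}\sum_{x_{(j)}}\alpha_j(x_{(\le j)})\le2^{-\delta b}.$$
For large $b$, this holds for all $j$, $w$ and $x_{(<j)}$ at once, since the worst choice can be hard-wired at each length.

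The $Y_j$ are independent given $X$. All decoders therefore succeed on $w$ with probability at most $\mathbb E\prod_j\alpha_j(X_{(\le j)})$. Averaging over the blocks from last to first bounds this by $2^{-\delta n}$. By a union bound over $w$, a code succeeds with at most $s\le n$ stored bits with probability at most $2^{s+1-\delta n}$. Since guessing the key shows that $\delta\le1$, this excludes $S<\delta$. ∎

## VII. A polynomial-time scheme for predictors with a small state

The preceding lower bounds use predictions that depend on a linear amount of past information. We now show that the loss disappears when this amount is sublinear.

**Definition 12 (Accessible state).** The predictors have an *accessible state of $d$ bits* if
$$P_j(\cdot\mid x^{t-1},y)=\varphi_j(t,\sigma_{t-1},y),\qquad \sigma_t=\psi_j(t,\sigma_{t-1},x_t,y)\in\{0,1\}^d,$$
where $\sigma_0$ is fixed and the code may evaluate $\varphi_j$ and $\psi_j$ at unit cost.

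This includes time-varying predictors that use the whole predecessor and a window of past symbols that fits in $d$ bits.

**Theorem 13.** *If the predictors have an accessible state of $d=o(n)$ bits, then a tuple of rates is efficiently achievable if and only if it satisfies (1).*

*Remark.* For $M\ge2$, the theorem fails with $d=\mu n$, for every $\mu\in(0,1]$. Take the sources behind (7) at length $\lfloor\mu n\rfloor$, and pad them with constants. The nonconstant symbols read so far serve as the state. The storage rate in (1) is $\mu/M$, whereas Lemmas 7 and 8 force efficient codes to have $S\ge\mu$.

*Proof.* The converse was given in Section III-A. For achievability, assume $d\ge1$, and put
$$N=\lfloor\sqrt{n/d}\rfloor,\qquad g=\lfloor N^{1/(M+3)}\rfloor .$$
Both tend to infinity. Keep the segments, the array $a$ and the random matrices from the proof of Theorem 4.

*Slices.* Divide the segments into $N$ consecutive slices of at most $\lceil T/N\rceil$ segments each. The header contains $a$ and the state of every predictor at the start of every slice. Its length is $O(T\log m)+MNd=o(n)$.

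For slice $\nu$ and predecessor $j$, form a string $u_{j,\nu}$ as follows. For each segment $i$ of the slice, apply $G_i$ to the part of the slice ending with that segment, and keep $a_{j,i}+1$ bits. Then append the hash of the whole slice under $G_0$.

This is the code of Theorem 4 for one predecessor with $B=0$, started from the stored state. The same analysis shows that client $j$ recovers the slice from $u_{j,\nu}$ in polynomial time, except with probability $2/n$. Moreover,
$$\sum_\nu|u_{j,\nu}|\le\ell_j(0,n]+o(n),\qquad |u_{j,\nu}|\le A:=\lceil T/N\rceil(cm+1)+m=O(n/N).$$
The string $u_{j,\nu}$ is determined by the slice and the header. A client that has decoded a slice can therefore compute its strings for all $M$ predecessors.

*Balancing.* Round each $|u_{j,\nu}|$ up to a multiple of $A/g$. The resulting vectors of $M$ lengths divide the slices into at most $(g+1)^M$ classes. Distribute each class as evenly as possible among $g^2$ groups, indexed by $z\in[g]^2$. Use a fixed rule, so that the header determines the groups.

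Let $U_{j,z}$ be the concatenation of the strings $u_{j,\nu}$ in group $z$, and let $\rho_j=\max_z|U_{j,z}|$. In each class, a group receives at most one slice more than the average. Hence
$$g^2\rho_j\le\sum_\nu|u_{j,\nu}|+\frac{NA}{g}+g^2(g+1)^MA\le\ell_j(0,n]+o(n).\tag{12}$$
Pad every $U_{j,z}$ with zeros to length $\rho=\max_j\rho_j$, and set $U_{j,z}=0$ for $z\notin[g]^2$.

*Encoding and extraction.* Put $\theta_j=(j,j^2)$. Store the header and the strings
$$\Sigma_z=\bigoplus_{i=1}^M U_{i,\,z-\theta_i},\qquad z\in[g+M]\times[g+M^2].$$
Extractor $j$ sends the header and the first $\rho_j$ bits of $\Sigma_{z+\theta_j}$ for each $z\in[g]^2$. By (12), it sends at most $\ell_j(0,n]+o(n)$ bits. The first inequality in (12) also gives $g^2\rho=O(n)$. The storage is therefore
$$(g+M)(g+M^2)\rho+o(n)\le\max_j\ell_j(0,n]+o(n).$$

*Decoding.* Client $j$ processes the groups in increasing order of $\xi_j(z)=z_2-2jz_1$. For group $z$, it uses
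$$\Sigma_{z+\theta_j}=U_{j,z}\oplus\bigoplus_{i\ne j}U_{i,\,z+\theta_j-\theta_i}.$$
Since
$$\xi_j(z+\theta_j-\theta_i)=\xi_j(z)-(i-j)^2,$$
each term with $i\ne j$ is either zero or belongs to a group that is already decoded. The client recomputes these terms and subtracts them. It obtains $U_{j,z}$ and decodes the slices of the group.

*Probability of error.* All clients succeed unless one of the $MN$ slice decoders fails on its correct input. This has probability at most $2MN/n\to0$. Fixing the matrices and taking limits superior in probability gives (1). ∎

## VIII. Conclusion

For black-box predictors with a common scanning order, we have found the exact worst-case trade-off between SMRA storage and the exponent of decoding complexity, for every entropy profile with values in $[0,1]$. The transmission rates of re-encoding can always be kept, but the entire storage saving can be lost. Thus no efficient construction using only predictor calls attains the rates of [1] for all sources. Such a construction does exist when the predictors have an accessible sublinear state.

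Our lower bounds concern specially chosen sources, and they are either black-box or conditional. They do not show that any particular video model is hard. The constructions are asymptotic, and their overheads vanish slowly. The trade-off for a state of $\mu n$ bits and the lossy case remain open.
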